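# How many components does a discriminative Bernoulli mixture need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernoulli HMMs (BHMMs) emit binary vectors through Bernoulli mixtures, and discriminative training has been reported to work with about 0.4 times as many mixture components as generative training. In this work, the corresponding worst-case ratio is determined asymptotically in the number $D$ of input bits, for a fixed number $C$ of classes and unrestricted parameters. It is known that $2^{D-1}$ components are necessary and sufficient to approximate every distribution. We prove that the number per class needed to represent every strictly positive class posterior is asymptotic to $(1-1/C)\,2^D/D$. The number needed to represent every decision rule is asymptotic to $\kappa_C\,2^D/(D\log_2 D)$, where $\kappa_2=1/2$ and $\kappa_C=(\log_2 3)/3$ for all $C\ge3$. The posterior bound carries over to BHMM word classifiers, whereas the further logarithmic saving is already lost on inputs of two frames. As a by-product, the worst-case nearest neighbor complexity of Boolean functions is shown to be asymptotic to $2^D/(D\log_2D)$.

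**Keywords:** Bernoulli mixture, Bernoulli HMM, Log-linear model, Representational power, Nearest neighbor complexity

## 1. Introduction

Bernoulli mixtures model binarized images directly, and they are the emission distributions of the BHMMs used in handwriting recognition. A classifier based on them can be asked to do three increasingly modest things: to reproduce the distribution of each class, to reproduce the class posterior, or only to select the right class. Generative training pursues the first goal, maximum mutual information (MMI) training pursues the second, and the error rate measures the third.

Giménez et al. (2014) prove that BHMM classifiers are equivalent to a family of log-linear models, and use this to train them by MMI. Following an observation of Giménez et al. (2011), they reduce the number of components per state by a ratio of 0.4, from 64 to 26, and still improve on the generative system. It is natural to ask how large such a saving is when the classifier must cope with every possible target.

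For the first goal the answer is known. On $D$ bits, $2^{D-1}$ components are necessary and sufficient to approximate every distribution arbitrarily well (Montúfar, 2013). For posteriors, the closest work is that of Montúfar et al. (2015), who bound the size of universal conditional restricted Boltzmann machines by dividing the inputs into Hamming stars. Codes are used in a similar way by Cueto et al. (2010).

Two-class decision rules are closely related to the polynomial threshold functions over $\{1,2\}^D$ of Hansen and Podolskii (2015). The best general bound that we know comes from nearest neighbor rules. Hajnal et al. (2022) show that $(4+o(1))2^D/D$ prototypes suffice for every Boolean function, and that almost all functions need more than $2^{D/2}/D$. The upper bound stores a constant number of labels per real parameter, as a linear classifier does. We show that a mixture can store $(1-o(1))\log_2D$ bits per parameter, whatever the labels are, and that this is optimal.

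The contributions, all asymptotic as $D\to\infty$, are the following:

1. We determine the number of components needed for all strictly positive posteriors, including the leading constant. With two classes, its ratio to the generative number is $1/D$.
2. We do the same for decision rules with any fixed number of classes. With two classes the ratio is $1/(D\log_2D)$. Beyond three classes, the cost per class does not increase to leading order.
3. We extend the posterior bound to BHMM word classifiers, and show that two frames are enough to remove the logarithmic saving.
4. We close the gap between the two nearest neighbor bounds above.

The model and the two main theorems are given in Sec. 2, and posteriors are treated in Sec. 3. Sec. 4 develops the geometry used in Sec. 5 to treat decision rules. Consequences are drawn in Sec. 6, and Sec. 7 concludes.

## 2. Bernoulli Mixture Classifiers

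Let $x\in\{0,1\}^D$. A classifier with $C\ge2$ classes and $K$ components per class gives class $c$ the score

$$
Z_c(x)=\pi_c\sum_{k=1}^K\tau_{ck}\prod_{d=1}^D p_{ckd}^{x_d}(1-p_{ckd})^{1-x_d}=\sum_{k=1}^K\exp \ell_{ck}(x). \tag{1}
$$

The priors $\pi_c$ and coefficients $\tau_{ck}$ are positive, $0<p_{ckd}<1$, and each *exponent* $\ell_{ck}$ is an affine function. Conversely, arbitrary affine exponents give such a classifier after all scores are divided by one constant (Giménez et al., 2011). We therefore work with the exponents. Using fewer than $K$ components is allowed, since a component can be split.

The posterior is $Z_c(x)/\sum_{c'}Z_{c'}(x)$. The classifier *realizes* a rule $f:\{0,1\}^D\to\{1,\dots,C\}$ if $Z_{f(x)}(x)>Z_c(x)$ for all $x$ and all $c\neq f(x)$. Let $K_{\rm post}(D,C)$ be the least $K$ with which every strictly positive posterior is obtained exactly. Let $K_{\rm dec}(D,C)$ be the least $K$ with which every rule is realized.

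**Theorem 1.** *As $D\to\infty$, uniformly in $C\ge2$,*

$$
K_{\rm post}(D,C)=(1+o(1))\Big(1-\frac1C\Big)\frac{2^D}{D}.
$$

**Theorem 2.** *For fixed $C\ge2$, as $D\to\infty$,*

$$
K_{\rm dec}(D,C)=(\kappa_C+o(1))\frac{2^D}{D\log_2D},\qquad \kappa_C=\max_{2\le k\le C}\frac{\log_2k}{k}.
$$

Below, $\operatorname{dist}$ is Hamming distance, $\mathrm{TV}$ is total variation distance, and $[0,N)$ is the set $\{0,\dots,N-1\}$. Entropy $H$ and divergence $\mathrm{KL}$ are in nats. A *ball* is a Hamming ball of radius one. Its points are affinely independent.

## 3. Components for Posterior Probabilities

In this section we prove Theorem 1. The posterior is a smooth function of $CK(D+1)$ parameters, and the positive posteriors form a manifold of dimension $(C-1)2^D$. Thus $CK(D+1)\ge(C-1)2^D$, which is the lower bound.

For the upper bound, write $x=(a,y)$, where $y$ has $k=\lceil\log_2D\rceil$ bits and $a$ has $n=D-k$ bits. List the $t=2^k$ values of $y$ in Gray code order $y_1,\dots,y_t$. For each class $c$, let $\mathcal G_c$ be their partition into the pairs $\{y_j,y_{j+1}\}$ with $j\equiv c\pmod C$ and singletons. It has at most $(1-1/C)t+1$ parts, and each part is a subcube.

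Let $V$ be the space of real tables $u=(u_c(a,y))$ such that $u_c(a,\cdot)$ is constant on each part of $\mathcal G_c$. The linear map

$$
\Phi(u)=(u_c-u_C)_{c<C}
$$

takes $V$ onto $\mathbb R^{(C-1)2^D}$. To see this, start from any table with the required differences and add a function $\nu(a,y)$ to all classes. Exactly one constraint links $y_j$ with $y_{j+1}$, and it is met by choosing $\nu(a,y_{j+1})-\nu(a,y_j)$.

There is a code $\mathcal Z\subseteq\{0,1\}^n$ of size $(1+o(1))2^n/n$ whose balls cover the cube (Kabatyanskii and Panchenko, 1988). Let $\mu(a)$ be the number of codewords nearest to $a$. Given $u\in V$, assign to class $c$ one component for each $z\in\mathcal Z$ and $G\in\mathcal G_c$, with exponent

$$
\ell(a)-M\operatorname{dist}(a,z)-M\operatorname{dist}(y,G). \tag{2}
$$

Here $\ell$ is the affine function equal to $u_c(a,G)-\ln\mu(a)$ on the ball around $z$. Both distances in (2) are affine. As $M\to\infty$,

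$$
e^{M\operatorname{dist}(a,\mathcal Z)}Z_c(a,y)\longrightarrow e^{u_c(a,y)}
$$

uniformly for $u$ in bounded sets. Hence the continuous maps $\Phi_M(u)=(\ln(Z_c/Z_C))_{c<C}$ converge to $\Phi$ uniformly on bounded sets.

Finally, let $v^*$ be the table of target log-odds, and let $R$ be a linear right inverse of $\Phi$. For large $M$, the map $v\mapsto v^*+v-\Phi_M(Rv)$ sends the set $\|v-v^*\|\le1$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_M(Rv)=v^*$. The target is thus represented exactly with at most $((1-1/C)t+1)|\mathcal Z|$ components per class. ∎

## 4. Simplices of the Binary Cube

In (2), each component controls a ball. For decision rules we need sets of about the same size, but drawn from a much richer family, so that the choice of the set itself carries information.

A *height* is any real function $h$ on a binary cube. A nonempty set $F$ is a *face* of $h$ if some affine function $\ell$, its *witness*, satisfies $\ell\le h$ with equality exactly on $F$. A *simplex* is an affinely independent face. Every function on a simplex extends to an affine function. The following facts are standard for regular subdivisions (De Loera et al., 2010).

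- **(F1)** Let $F$ be a face of $h$ with witness $\ell$. Suppose that $\ell'$ is affine and that $h'-\ell'$ is nonnegative on $F$, with nonempty zero set $F'$ there. Then $F'$ is a face of $Mh+h'$ for all large $M$, with witness $M\ell+\ell'$. We call this *refining by $h'$*. One $M$ serves all sets, as there are finitely many.
- **(F2)** Consequently, nonempty subsets of a simplex of $h$ are simplices of $h$, and a simplex remains one after refining by any $h'$.
- **(F3)** Single points are faces of every height. A product of faces of $h_1$ and $h_2$ is a face of $h_1+h_2$ on the product cube.
- **(F4)** If $q$ is a power of two, the balls around the words of the Hamming code partition $\{0,1\}^{q-1}$. They are simplices of $-\operatorname{dist}(\cdot,\text{code})$, with witnesses $-\operatorname{dist}(\cdot,z)$.

### 4.1. Short Chains

Let $2\le q\le N$ be powers of two, and consider a block of $b=q-1+\log_2(N/q)$ bits. Its first $q-1$ bits determine a Hamming codeword $z$ and a position $j\in[0,q)$ in the ball around $z$. Its other bits encode an integer $v$ in binary. Put $w=qv+j\in[0,N)$.

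Now take $r$ such blocks. A *region* of $\{0,1\}^{rb}$ is obtained by fixing the $r$ codewords, and is identified with the grid $[0,N)^r$. Two points of a region differ in at most

$$
\Delta=r(2+\log_2N) \tag{3}
$$

bits. A *short chain* is a nonempty subset of a grid path that moves by steps $+e_i$ and takes fewer than $q$ steps in each direction $i$.

**Lemma 3.** *There is a height on $\{0,1\}^{rb}$ of which every short chain in every region is a simplex.*

*Proof.* By (F3) and (F4), the regions are faces of one height. On a region, every function of the form $\sum_i(\alpha_iw_i+\phi_i(w_i\bmod q))$ is the restriction of an affine function.

Fix a path as above, starting at $w^0$, and put $m_i=w^0_i+(q-1)/2$. The function

$$
\sum_i\Big[(w_i-m_i)^2-\min_{j\in\mathbb Z}(w_i-m_i-jq)^2\Big]
$$

is nonnegative, and it vanishes exactly on the box $w_i^0\le w_i<w_i^0+q$. On the region it differs from $\sum_iw_i^2$ by an affine function. Refining by $\sum_iw_i^2$ therefore makes all such boxes faces.

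Within a box, $w_i$ is determined by its residue, so every function $\sum_i\phi_i(w_i)$ is affine there. In particular, the smaller box between the two ends of the path is also a face.

Number the steps of the path $1,2,\dots$. For $w$ in the smaller box, let $S(w)$ consist of the first $w_i-w_i^0$ steps in direction $i$, for all $i$. Then

$$
\sum_{j\in S(w)}j-\frac{|S(w)|(|S(w)|+1)}2\ge0,
$$

with equality exactly on the path. The left side differs from $-\frac12(\sum_iw_i)^2$ by an affine function, so refining by $-\frac12(\sum_iw_i)^2$ makes all the paths faces. This last step is the usual staircase triangulation.

Any function on the path has the form $\beta_0+\sum_{j\in S(w)}\beta_j$, which is affine. The path is thus a simplex, and (F2) applies. ∎

### 4.2. Adding a Counter

Let $Q$ be a power of two. Identify $[0,Q)$ with a cube by binary expansion, with the last bits least significant.

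**Lemma 4.** *Let $h$ be a height on a cube $A$. For each $a\in A$, let $s_a(1)<\dots<s_a(J_a)$ be elements of $[0,Q)$. There is a height on $A\times[0,Q)$ such that, for every simplex $E$ of $h$ and every $j\geq1$, the set*

$$
\{(a,s_a(j)):a\in E,\ j\le J_a\}
$$

*is empty or a simplex.*

*Proof.* Let $R_a(s)$ count the indices $j$ with $s_a(j)\le s$, and put

$$
h'(a,s)=\sum_{s'<s}\big(R_a(s')+\tfrac12\big).
$$

For $j\le J_a$, the function $h'(a,s)-js$ decreases strictly up to $s=s_a(j)$ and increases strictly afterwards. Its minimum value is an affine function of $a$ on the simplex $E'=\{a\in E:j\le J_a\}$. Now refine the face $E'\times[0,Q)$ by $h'$. The resulting face is affinely independent because it projects bijectively onto $E'$. ∎

## 5. Components for Decision Rules

In this section we prove Theorem 2. After the lower bound, we show that most of a colored cube can be covered by few monochromatic simplices. This is done first for random colorings and then for arbitrary ones. We then cover the remaining points and build the classifier, in which each color stands for a table of about $\log_2D$ bits.

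### 5.1. Lower Bound

By Warren (1968), $m\ge P$ real polynomials of degree at most $d$ in $P$ variables take at most

$$
(4edm/P)^P \tag{4}
$$

sign vectors in $\{-,+\}^m$.

Let $k=\min(C,3)$, and consider rules that use only the first $k$ labels. Fix $\varepsilon>0$, and give these $k$ classes a total of

$$
K_0=\Big\lfloor(1-\varepsilon)\frac{2^D\log_2k}{D\log_2D}\Big\rfloor
$$

components. The differences $Z_c(x)-Z_{c'}(x)$ with $c<c'\le k$ are at most $3\cdot2^D$ polynomials, of degree at most $D+1$, in the $P=K_0(D+1)$ exponentiated coefficients. A small perturbation makes them all nonzero without changing a realized rule, and their signs then determine the rule.

There are at most $(K_0+1)^k$ ways to distribute the components. By (4), the binary logarithm of the number of realized rules is at most

$$
P\big(\log_2D+O(\log\log D)\big)=(1-\varepsilon+o(1))\,2^D\log_2k .
$$

Hence almost all of the $k^{2^D}$ rules need more than $K_0$ components in these classes. Dividing by $k$ gives the lower bound.

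### 5.2. Random Colorings

Three published inequalities are needed.

- An $r$-regular bipartite graph with $\nu$ vertices per side has at least $(r/e)^\nu$ perfect matchings (Egorychev, 1981; Falikman, 1981).
- A bipartite graph with positive degrees $d_w$ on one side has at most $\prod_w(d_w!)^{1/d_w}$ perfect matchings (Bregman, 1973).
- Let $P$ be a product law on $\nu$ finite coordinates, and let $P'$ be any law. They can be coupled so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P'\|P)/(2\nu)}$ (Marton, 1996).

**Lemma 5.** *Let $0<\varepsilon<1$, and let $L$ be an integer with $1\le L\le(1-\varepsilon)rq$. Color the points of $[0,N)^r$ independently, with a common law $p$ on $\Gamma$ colors. One can choose at most $N^r/L$ monochromatic short chains so that the expected uncovered fraction is at most*

$$
\delta=\sqrt{\frac{\Gamma(3+\ln r)}{2r}}+\frac{2L}{N}+re^{-\varepsilon^2q/2}. \tag{5}
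$$

*If the colors are independent with different laws $p_w$, the same holds after adding to $\delta$ the average of $\mathrm{TV}(p_w,p_{w'})$ over all pairs $w,w'$.*

*Proof.* We choose the paths first, color them, and show that the result is close to an independent coloring.

Regard the grid as $\mathbb Z_N^r$, and divide it into layers according to $\sum_iw_i\bmod N$. For $0\le j\le N-2$, the edges $w\to w+e_i$ form an $r$-regular bipartite graph between layers $j$ and $j+1$. Choose a uniform perfect matching in each graph, independently. Their union $\mathcal M$ partitions the grid into $N^{r-1}$ paths of $N$ points. Color each path independently with law $p$, and call the resulting coloring $\xi$.

Let $\nu=N^r-N^{r-1}$ be the number of points outside the last layer. Every point has color law $p$, and $H(\xi\mid\mathcal M)=N^{r-1}H(p)$. Therefore

$$
\mathrm{KL}(\xi\,\|\,p^{\otimes N^r})=N^rH(p)-H(\xi)=\nu H(p)-H(\mathcal M)+H(\mathcal M\mid\xi). \tag{6}
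$$

The first cited inequality gives $H(\mathcal M)\ge\nu(\ln r-1)$.

For $w$ outside the last layer, let $d_w$ count the points $w+e_i$ that have the color of $w$. One of these $r$ points lies on the path of $w$, and the others lie on other paths. Hence

$$
\mathbb E[d_w\mid\xi(w)=c]=1+(r-1)p_c .
$$

From $d!\le e\,d^{d+1/2}e^{-d}$, and $e^u\le1+2u$ for $0\le u\le1$, we get $(d!)^{1/d}\le(d+2+\ln d)/e$. The matchings in $\mathcal M$ preserve colors, so Bregman's and Jensen's inequalities give

$$
H(\mathcal M\mid\xi)\le\nu\sum_cp_c\big(\ln(rp_c+3+\ln r)-1\big).
$$

Substituting in (6),

$$
\mathrm{KL}(\xi\,\|\,p^{\otimes N^r})\le\nu\sum_{c:\,p_c>0}p_c\ln\Big(1+\frac{3+\ln r}{rp_c}\Big)\le N^r\,\frac{\Gamma(3+\ln r)}{r}.
$$

By Marton's inequality, $(\mathcal M,\xi)$ can be coupled with the independent coloring so that the expected fraction of disagreements is at most the first term of (5).

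Cut each path into consecutive pieces of $L$ points, and discard three kinds of pieces.

- Incomplete final pieces. They contain a fraction at most $L/N$ of the points.
- Pieces in which a coordinate wraps from $N-1$ to $0$. By symmetry, each edge of a layer graph is used with probability $1/r$. The expected number of wrapping steps is thus at most $N^r/N$, and the expected fraction lost is at most $L/N$.
- Pieces that take at least $q$ steps in one direction. The matchings are independent, so the directions along a path are independent and uniform. Chernoff's bound gives a probability at most $re^{-\varepsilon^2q/2}$ for each piece.

In each remaining piece, keep the points where the two colorings agree. This proves (5).

For different laws, couple the coloring point by point with one of common law $p_{w'}$, and delete the points where they differ. Then choose the best $w'$. ∎

### 5.3. From Random to Arbitrary Colorings

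Let $g$ be a coloring of $\{0,1\}^n$, and let $H(g)$ be the entropy of the color of a uniform point. Compose $g$ with a uniformly random symmetry of the cube, that is, a permutation of the coordinates followed by random flips. Let $p_k(x)$ be the law of the resulting color when the last $k$ bits of $x$ are replaced by uniform bits.

**Lemma 6.** *Let $m,\Delta$ be positive integers with $m\Delta\le n$. There are numbers $\eta_0,\dots,\eta_{m-1}\geq0$ with sum at most $2H(g)$ such that, whenever $\operatorname{dist}(x,x')\le\Delta$,*

$$
\mathbb E\,\mathrm{TV}\big(p_{i\Delta}(x),p_{i\Delta}(x')\big)^2\le\eta_i .
$$

*Proof.* Let $H_k$ be the conditional entropy of the color of a uniform point given all but $k$ coordinates, averaged over the choice of those coordinates. It is nondecreasing in $k$ and lies between $0$ and $H(g)$.

Put $k=i\Delta$. Let $T$ be the set of coordinates, outside the last $k$, where $x$ and $x'$ differ. Randomizing $T$ as well gives the same law $\bar p$ for both points. Averaging over the symmetry,

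$$
\mathbb E\,\mathrm{KL}(p_k(x)\|\bar p)=H_{k+|T|}-H_k\le H_{k+\Delta}-H_k,
$$

and likewise for $x'$. By Pinsker's inequality and the triangle inequality, we may take $\eta_i=2(H_{k+\Delta}-H_k)$. The sum telescopes. ∎

**Proposition 7.** *Fix $0<\varepsilon\le1/10$. For large $n$ there is a random height on $\{0,1\}^n$ with the following property. For every fixed coloring with at most $n^{1-\varepsilon}$ colors, one can choose at most $(1+3\varepsilon)2^n/n$ monochromatic simplices so that the expected uncovered fraction is $O(n^{-\varepsilon/9})$.*

*Proof.* Choose powers of two $q$ and $N$ with $n^{\varepsilon/2}\le q<2n^{\varepsilon/2}$ and $n^2\le N<2n^2$. Put

$$
r=\lfloor(1-\varepsilon)n/q\rfloor,\qquad L=\lfloor(1-\varepsilon)rq\rfloor,\qquad m=\lfloor n^{\varepsilon/4}\rfloor,
$$

and define $b$ and $\Delta$ as in Sec. 4.1. Then $rb=(1-\varepsilon+o(1))n$ and $m\Delta=o(n)$.

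Apply a random symmetry of the cube. It is an affine map, so it preserves simplices. In the new coordinates, write a point as $(a,s)$, where $a$ consists of the first $rb$ bits, $s\in[0,Q)$ and $Q=2^{n-rb}$.

Choose $i$ uniformly from $[0,m)$, and put $k=i\Delta$ and $W=n2^k$. The ratio $W/Q$ is exponentially small in $n$. For each $a$, choose an independent uniform offset $\sigma(a)\in[0,W)$, and put

$$
s_a(j)=\sigma(a)+j-1,\qquad 1\le j\le Q-W+1 .
$$

Take the height given by Lemmas 3 and 4. Its law does not depend on the coloring.

For each region and each $j$, the points $(a,s_a(j))$ with $a$ in the region form a copy of $[0,N)^r$, which we call a *sheet*. Short chains in a sheet are simplices. The sheets are disjoint, and they miss a fraction at most $W/Q$ of the cube.

Given the symmetry and $i$, the colors on a sheet are independent. The color at $a$ has law $p_{a,j}$, the empirical law of the points $(a,s)$ with $j-1\le s<j-1+W$. Apart from a fraction at most $1/n$, this interval is a union of aligned intervals of length $2^k$. On each of these, the empirical law is some $p_k(a,s)$. Hence (3), Lemma 6 and Jensen's inequality bound the expected value of $\mathrm{TV}(p_{a,j},p_{a',j})$, averaged over the sheets and over pairs in a sheet, by

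$$
\frac1n+\sqrt{\frac{2\ln n}{m}}=O(n^{-\varepsilon/9}).
$$

Now apply Lemma 5 to every sheet. With these parameters, (5) is $O(n^{-\varepsilon/4}\sqrt{\ln n})$. The total number of simplices is at most $2^n/L\le(1+3\varepsilon)2^n/n$. ∎

### 5.4. Sparse Sets

The points missed in Proposition 7 may be too many to receive a component each. They are handled by the next lemma.

**Lemma 8.** *Every set $U\subseteq\{0,1\}^n$ of density $\lambda$ is a union of $O(\lambda^{1/3}2^n/n)$ simplices of some height.*

*Proof.* We may assume that $U$ is nonempty and $n\ge4$. Choose a power of two $q$ with $n/4<q\le n/2$, and apply a random symmetry. Write points as $(a,s)$, where $a$ has $q-1$ bits and $s\in[0,Q)$. Let $\rho(a)$ be the density of $U$ in the fiber over $a$. Then $\mathbb E\rho(a)=\lambda$.

Apply Lemma 6 to the indicator of $U$, with $\Delta=1$ and $m=\lfloor n/2\rfloor$, and take the smallest $\eta_i$. The entropy of the indicator is $O(\lambda^{2/3})$. Averaging over $s$ and using convexity, for adjacent $a$ and $z$ we get

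$$
\mathbb E(\rho(a)-\rho(z))^2=O(\lambda^{2/3}/n).
$$

Use (F4) and Lemma 4, with $s_a(j)$ the $j$-th point of $U$ in the fiber over $a$. Put $\theta=\lambda^{1/3}$, so that $\theta Q\ge1$. For the ball around each codeword $z$, take the simplices with $j\le\lceil(\rho(z)+\theta)Q\rceil$. Their expected total number is $O((\lambda+\theta)2^n/n)$.

The number of points left over a point $a$ of this ball is at most

$$
Q\max(0,\rho(a)-\rho(z)-\theta)\le\frac{Q(\rho(a)-\rho(z))^2}{4\theta}.
$$

Take these as singletons. Their expected total number is $O(\lambda^{2/3}2^n/(n\theta))$. Some symmetry attains at most the sum of the two expectations. ∎

### 5.5. Construction of the Classifier

The last ingredient distributes the description of a list of labels among the classes. It is proved in Appendix A.

**Lemma 9.** *Fix $C$. As $t\to\infty$, there is a set $\mathcal B$ of at most $2^{(\kappa_C+o(1))t}$ tables $\{1,\dots,t\}\to\{0,\dots,C\}$ with the following property. For every $\varphi:\{1,\dots,t\}\to\{1,\dots,C\}$ there are $\beta_1,\dots,\beta_C\in\mathcal B$ such that $\beta_{\varphi(y)}(y)>\beta_c(y)$ for all $y$ and all $c\ne\varphi(y)$.*

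For two classes this is simple. Each class is put in charge of half of the positions. It scores 2 or 0 on those, and 1 on the others.

Fix $0<\varepsilon\le1/10$ and a rule $f$. Write $x=(u,v,y)$, where

- $y$ has $q'-1$ bits, for a power of two $q'$ with $\varepsilon D/2<q'\le\varepsilon D$;
- $v$ has $n'=\lfloor\varepsilon D\rfloor$ bits;
- $u$ has the remaining $n\ge(1-2\varepsilon)D$ bits.

Put $t=\lfloor(1-2\varepsilon)(\log_2n)/\kappa_C\rfloor$, so that $|\mathcal B|\le n^{1-\varepsilon}$ for large $D$. Cut each ball of the Hamming partition of the $y$-cube into $\lceil q'/t\rceil$ groups of at most $t$ points. This gives $(1+o(1))2^{q'-1}/t$ groups, all simplices of one height.

**Covering.** Fix a group $Y$. For each $(u,v)$, apply Lemma 9 to the labels $f(u,v,\cdot)$ on $Y$, and let $g_c(u,v)\in\mathcal B$ be the table of class $c$. Apply Proposition 7 to all the colorings $g_c(\cdot,v)$, using the same random height $h(u)$. Let $U$ be the set of pairs $(u,v)$ that are uncovered for at least one $c$. Fix an outcome for which $U$ has density $O(n^{-\varepsilon/9})$.

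For each $u$, Lemma 8 writes $\{v:(u,v)\in U\}$ as a union of simplices of a height $h'_u$. We call these *correction simplices*. By concavity, their total number is $O(n^{-\varepsilon/27}2^{n+n'}/n')$.

Regard all the chosen sets as subsets of the $(u,v)$-cube. They are simplices of the single height $Mh(u)+h'_u(v)$ for large $M$. For the monochromatic simplices, which have $v$ fixed, this follows from (F3) and (F2). For the correction simplices, which have $u$ fixed, it follows from (F3) and (F1). Let $\ell_E$ be a witness of each chosen simplex $E$.

**Components.** Every exponent has the form $M'\ell_E(u,v)+\beta$, with $\beta$ affine.

- For each monochromatic simplex $E$ of $g_c$, class $c$ receives one component. Its term $\beta(y)$ agrees on $Y$ with the common table of $E$.
- For each correction simplex $E$ and each $y_0\in Y$, each class $c$ receives one component. Its term $\beta$ equals $C+1$ at the points of $E\times\{y_0\}$ with label $c$, and is at most 0 elsewhere on $E\times Y$. A function on $E$ plus a function on $Y$ achieves this.

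Let $y\in Y$. Every $(u,v)$ lies in some chosen simplex. For large $M'$, the largest exponent at $(u,v,y)$ is therefore found among the components with $(u,v)\in E$, and these are compared by $\beta$ alone.

If $(u,v)\notin U$, every class $c$ has such a component, and all of its such components use the table $g_c(u,v)$. The right class wins by Lemma 9. If $(u,v)\in U$, the right class reaches $C+1$ and the others reach at most $C$.

To combine the groups, add a common large multiple of the witness of $Y$ to every exponent built for $Y$. At each $x$, only components of class $f(x)$ now attain the largest exponent. After all exponents are multiplied by a large constant, the sums (1) realize $f$.

**Count.** The number of components of each class is at most

$$
(1+o(1))\frac{2^{q'-1}}t\left[(1+3\varepsilon)\frac{2^{n+n'}}n+O\Big(t\,n^{-\varepsilon/27}\,\frac{2^{n+n'}}{n'}\Big)\right]
\le\Big(\frac{1+3\varepsilon}{(1-2\varepsilon)^2}+o(1)\Big)\frac{\kappa_C\,2^D}{D\log_2D}.
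$$

Since $\varepsilon$ is arbitrary, Theorem 2 is proved. ∎

## 6. Consequences

### 6.1. Bernoulli HMMs

Consider a word classifier with a finite lexicon and embedded character HMMs, as in Giménez et al. (2014). Assume that each state lies on a path from the initial to the final state of its character. Call the classifier *tabular* if its emission distributions $b_j$ are arbitrary strictly positive tables on $\{0,1\}^D$.

**Corollary 10.**

*(a) For every tabular classifier with $J\ge2$ emitting states in total, there is a BHMM classifier with the same topology and the same word posteriors on all inputs, with at most $(1+o(1))(1-1/J)2^D/D$ components per state.*

*(b) Take two words, each modeled by its own single state with a loop. Reproducing the strict decisions of every tabular classifier on two-frame inputs requires $(1-o(1))2^{D-1}/D$ components per state.*

*Proof.* (a) Apply Theorem 1 with the states as classes and the target $b_j(x)/\sum_{j'}b_{j'}(x)$. It gives scores $Z_j(x)=\chi(x)b_j(x)$ with $\chi>0$. Substituting $Z_j$ for $b_j$ multiplies every path weight on an input $(o_1,\dots,o_T)$ by $\prod_t\chi(o_t)$, so the posteriors do not change.

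The result is a log-linear HMM. Giménez et al. (2014, Sec. 4.2) convert it into a BHMM with the same topology and number of components, whose joint probability is the log-linear score times a factor depending only on $T$.

(b) By a suitable choice of tables and priors, tabular classifiers give the rule $\operatorname{sign}(\phi(x)+\phi(x'))$ for any real function $\phi$. Fix a split of the cube into two halves. Give $\phi$ the values $1,3,5,\dots$ on one half and $-2,-4,-6,\dots$ on the other, in any orders. No sum is zero, and the signs determine both orders. There are thus at least $((2^{D-1})!)^2=2^{(1-o(1))D2^D}$ rules.

The score of a BHMM word is $Z_c(x)Z_c(x')$, with $Z_c$ a sum of $K$ exponentials as in (1). Take $K=\lfloor(1-\varepsilon)2^{D-1}/D\rfloor$, and apply (4) with $m=4^D$, $d=2(D+1)$ and $P=2K(D+1)$. At most $2^{(1-\varepsilon+o(1))D2^D}$ rules are realized. ∎

### 6.2. Nearest Neighbor Rules

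The nearest neighbor complexity $\mathrm{NN}(f)$ of a Boolean function is the least number of labeled prototypes in $\mathbb R^D$ such that, for each $x\in\{0,1\}^D$, all prototypes at minimum Euclidean distance from $x$ have label $f(x)$.

**Corollary 11.** *The maximum of $\mathrm{NN}(f)$ over Boolean functions of $D$ variables is $(1+o(1))2^D/(D\log_2D)$. Almost all functions have this complexity.*

*Proof.* A nearest neighbor rule selects the largest of several affine functions, so it is realized by a mixture classifier with one component per prototype. The lower bound then follows from Sec. 5.1 with $k=2$.

For the upper bound, apply Sec. 5.5 to the two restrictions $f(\cdot,0)$ and $f(\cdot,1)$. Each is decided by its largest exponent, and $(1+o(1))2^D/(D\log_2D)$ exponents are used in total. For an exponent $\ell(x)=\alpha\cdot x+\alpha_0$ of $f(\cdot,j)$, put $\rho=(B-\alpha_0-\|\alpha\|^2/4)^{1/2}$, with $B$ large. Place a prototype at $(\alpha/2,-\rho)$ if $j=0$, and at $(\alpha/2,1+\rho)$ if $j=1$.

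Its squared distance to $(x,j)$ is $\|x\|^2+B-\ell(x)$. Its squared distance to $(x,1-j)$ is larger by $2\rho+1$, which tends to infinity with $B$. For large $B$, these prototypes represent $f$. ∎

## 7. Concluding Remarks and Future Work

We have determined, to leading order, how many Bernoulli components are saved in the worst case by not modeling the inputs. With two classes, the numbers of components per class for distributions, posteriors and decisions are

$$
2^{D-1},\qquad (1+o(1))\frac{2^{D-1}}{D},\qquad (1+o(1))\frac{2^{D-1}}{D\log_2D}.
$$

The first saving applies to BHMMs on sequences of any length. The second can disappear as soon as two frames are combined.

These are results on representation. They do not predict the ratio observed on a given handwriting corpus, and they do not show that MMI training finds the classifiers constructed here. The constructions also use very large log-linear parameters, which regularized training penalizes. It remains open how the three numbers change when the parameters are bounded. It would also be of interest to determine $K_{\rm dec}(D,C)$ when the number of classes grows with $D$.

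## Appendix A. Score Tables

In this appendix we prove Lemma 9. Write $\kappa=\kappa_C$, and cut $\{1,\dots,t\}$ into $O(\sqrt t)$ blocks of at most $\sqrt t$ positions. For integers $a,b\ge0$ put

$$
\psi(a,b)=(a+b)\log_2(a+b)-a\log_2a-b\log_2b,
$$

with $0\log_20=0$. A random subset of a block, of density $a/(a+b)$, contains a given $a$-set and avoids a given disjoint $b$-set with probability $2^{-\psi(a,b)}$. If $a=b=0$, any subset does so. There are at most $3^{\sqrt t}$ pairs of disjoint sets. By the union bound, the block has a family $\mathcal S(a,b)$ of at most $\lceil2\sqrt t\,2^{\psi(a,b)}\rceil$ subsets that serves all pairs of these sizes.

Fix $\varphi$ and a block of size $s$, in which label $c$ occurs $a_c$ times. For a set $T$ of classes put

$$
a(T)=\sum_{c\in T}a_c,\qquad F(T)=\sum_{c\in T}a_c\log_2\frac{a(T)}{a_c}.
$$

For nonempty $T$ we have $F(T)\le s\log_2|T|\le\kappa s|T|$.

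Given an order $c_1,\dots,c_C$ of the classes, let $T_i=\{c_i,\dots,c_C\}$ and $T_{C+1}=\emptyset$. Class $c_i$ selects a member of $\mathcal S(a_{c_i},a(T_{i+1}))$ that contains its own positions and avoids those of later classes. It scores $C+1-i$ on this set and 0 elsewhere. The right class then wins strictly at each position of the block. We call

$$
\psi(a_{c_i},a(T_{i+1}))=F(T_i)-F(T_{i+1})
$$

the *cost* of $c_i$.

For any weights $\alpha_c\ge0$, order the classes by increasing weight, as in the greedy method of Edmonds (1970). With $\alpha_{c_0}=0$, summation by parts gives

$$
\sum_i\alpha_{c_i}\big(F(T_i)-F(T_{i+1})\big)=\sum_i(\alpha_{c_i}-\alpha_{c_{i-1}})F(T_i)\le\kappa s\sum_c\alpha_c .
$$

By the minimax theorem, there is a distribution on orders under which every class has expected cost at most $\kappa s$.

Draw the orders independently in the blocks. Each cost lies between 0 and $s$, so the total cost of a class has variance at most $t^{3/2}$. By Chebyshev's inequality and the union bound, some outcome gives every class a total cost at most $\kappa t+Ct^{3/4}$.

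Let $\mathcal B$ consist of all tables obtained by choosing, in each block, a rank $i$, sizes $a,b$ and a member of $\mathcal S(a,b)$, subject to this bound on the total cost. The ranks, the sizes and the factors $O(\sqrt t)$ contribute $2^{O(\sqrt t\log t)}$ choices. Hence $|\mathcal B|\le2^{(\kappa+o(1))t}$. ∎
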